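# Hypothesis Complexity of Stable Algorithms and the Distance to Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lugosi, Neu and Tao showed that an argument stable algorithm in a smooth Banach space is likely to choose its hypothesis from a ball of small Rademacher complexity. We determine how much is gained when the ball is replaced by the best possible class. In every space covered by their theorem, we find the optimal complexity for all sample sizes and all confidence levels of at least one half, up to a factor depending only on the smoothness constant. The answer is a sum of two terms. One is the largest Euclidean distortion of an $n$-dimensional subspace, and the other is a Rademacher average of $\log(1/\delta)$ feature vectors. The lower bound holds in every Banach space. It implies that stability guarantees a class whose complexity is of the order of the stability parameter if and only if the space is isomorphic to a Hilbert space.

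## 1. Introduction

The generalization error of stable algorithms is now well understood. Bousquet and Elisseeff (2002) gave exponential bounds under uniform stability. Feldman and Vondrák (2018, 2019) and Bousquet et al. (2020) sharpened them, Nguyen-Cung and Nguyen (2026) removed the last logarithm, and Dewasurendra (2026) proved a matching lower bound. These bounds make no assumption on the geometry of the hypotheses.

Liu et al. (2017) proved a statement of a different kind: stability confines the algorithm to a class of low complexity. Suppose that replacing one of $n$ examples moves the output by at most $\alpha$ in a $(2,D)$-smooth Banach space. Suppose also that the features lie in the unit ball of the dual space, which has type $p$. Their Theorem 1 gives a ball, the *algorithmic hypothesis class*, that contains the output with probability $1-\delta$ and has Rademacher complexity of order at most

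$$\alpha\, n^{1/p-1/2}\sqrt{\log(1/\delta)}. \tag{1}$$

Classes that depend on the algorithm and the distribution have since been studied by several authors. Amir et al. (2022) used a distribution-dependent Euclidean ball to analyze gradient descent. Nagarajan and Kolter (2019) constructed classification problems in which no class of likely outputs of a given algorithm satisfies uniform convergence. Dauber et al. (2020) found related obstructions for stochastic gradient descent. To our knowledge, it was not known whether the power of $n$ in (1) is necessary. It does not appear in the generalization error, so one might suspect that it comes from the choice of a ball.

In this paper we allow arbitrary classes. Let $d_n$ be the largest Banach–Mazur distance between a subspace of dimension at most $n$ and a Euclidean space. Let $T_k$ be the largest expected norm of a randomly signed sum of $k$ features, and take $k\approx\min\{n,\log(1/\delta)\}$. We prove that in each smooth space the worst-case complexity of the best class is of order

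$$\alpha\,(d_n+T_k).$$

This has three consequences.

- The product in (1) can be replaced by the sum $\alpha\big(n^{1/p-1/2}+\log^{1/p}(1/\delta)\big)$. Both terms are necessary when the feature space is $\ell_p$ and $\log(1/\delta)\le n$.
- At fixed confidence, a bound $O(\alpha)$ holds only in spaces isomorphic to a Hilbert space. The best constant is the Banach–Mazur distance to Hilbert space, up to a universal factor.
- In every $\ell_r$ with $r\neq 2$, there are stable algorithms whose generalization error is polynomially smaller than the complexity of every class of likely outputs.

Section 2 sets up the problem and proves a covering property of stable algorithms. Section 3 contains the matching lower and upper bounds. Section 4 applies them to particular spaces and to bounded losses, and Section 5 lists open questions.

## 2. Stable Algorithms and Their Hypothesis Classes

Let $(\mathfrak B,\|\cdot\|)$ be a nonzero separable real Banach space with dual $(\mathcal X,\|\cdot\|_*)$. A sample $S$ consists of $n$ independent examples $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$ with law $P$, where $\|X_i\|_*\le B$. An algorithm is a measurable map $S\mapsto h_S\in\mathfrak B$.

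Throughout, $c$ and $C$ are positive universal constants whose values may change. The symbols $\sigma_i$ denote independent uniform signs, $g_i$ denote independent standard Gaussians, and $|\cdot|$ denotes a Euclidean norm.

**Definition 1 (Argument stability; Liu et al., 2017).** An algorithm is *$\alpha$-argument stable* if $\|h_S-h_{S'}\|\le\alpha$ whenever $S$ and $S'$ differ in one example.

The Rademacher complexity of a nonrandom class $G\subset\mathfrak B$ is

$$\mathfrak R(G)=\mathbb E\sup_{h\in G}\frac1n\sum_{i=1}^n\sigma_i\langle h,X_i\rangle .$$

**Definition 2 (Optimal complexity constant).** For $0<\delta\le1/2$, let

$$K_n(\delta)=\sup\ \inf\left\{\frac{\mathfrak R(G)}{B\alpha}:\ \mathbb P(h_S\in G)\ge1-\delta\right\}.$$

The supremum is over all distributions and all $\alpha$-argument stable algorithms. The Borel set $G$ may depend on both.

Thus $K_n(\delta)$ is the best factor that any version of (1) can have in the space $\mathfrak B$. By scaling, we take $B=\alpha=1$ unless stated otherwise. We always write

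$$k=\min\{n,\lceil\log(1/\delta)\rceil\}.$$

**Definition 3 (Geometric parameters).** For a normed space $E$, let $d(E)$ be the infimum of those $\lambda$ for which some inner-product norm satisfies $|v|\le\|v\|\le\lambda|v|$ on $E$. Set

$$d_m=\sup_{E\subset\mathfrak B,\ \dim E\le m}d(E),\qquad T_m=\sup_{\|x_i\|_*\le1}\mathbb E\Big\|\sum_{i=1}^m\sigma_ix_i\Big\|_* .$$

Let $\tau_m$ be the least constant such that $\mathbb E\|\sum_{i\le m}\sigma_ix_i\|_*^2\le\tau_m^2\sum_{i\le m}\|x_i\|_*^2$ for all $x_i\in\mathcal X$. Let $\theta_m$ be the corresponding constant of $\mathfrak B$.

A ball of radius $r$, with any center, has complexity at most $rT_n/n\le r\tau_n/\sqrt n$. All outputs lie in one ball of radius $n$, so

$$K_n(\delta)\le T_n. \tag{2}$$

The space $\mathfrak B$ is *$(2,D)$-smooth* if $\|h+h'\|^2+\|h-h'\|^2\le2\|h\|^2+2D^2\|h'\|^2$ for all $h,h'$. In that case $D\ge1$. By induction, independent symmetric random vectors $\xi_j$ satisfy

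$$\mathbb E\Big\|\sum_j\xi_j\Big\|^2\le D^2\sum_j\mathbb E\|\xi_j\|^2. \tag{3}$$

We use the same martingale inequality as Liu et al.

**Proposition 1 (Pinelis, 1994).** Let $\Delta_1,\dots,\Delta_n$ be martingale differences of norm at most $1$ in a separable $(2,D)$-smooth space. Then, for all $u>0$,

$$\mathbb P\Big(\Big\|\sum_i\Delta_i\Big\|\ge u\sqrt n\Big)\le2e^{-u^2/(2D^2)}.$$

Integrating gives $\mathbb E\|\sum_i\Delta_i\|^2\le4D^2n$.

Applied to the Doob martingale of $h_S$, the proposition places $h_S$ in one ball of radius $D\sqrt{2n\log(2/\delta)}$. This is the ball behind (1). The next lemma shows that higher confidence can be obtained by adding balls while keeping their radius of order $D\sqrt n$.

**Lemma 1.** Let $\mathfrak B$ be $(2,D)$-smooth and let the algorithm be $1$-argument stable. For all $m\ge2$ and $t>0$, there is a set $N\subset\mathfrak B$ of at most $e^m$ points such that

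$$\mathbb P\left(\operatorname{dist}(h_S,N)>2\sqrt n\Big(8D+\frac t{\sqrt m}\Big)\right)\le e^{-t}.$$

The proof tilts the law of the sample, in the spirit of the exponential mechanism argument of Feldman and Vondrák (2018). It then uses a forward and backward martingale decomposition, an idea of Lyons and Zheng (1988) that Naor et al. (2006) applied in smooth spaces.

*Proof.* Let $\rho(h)$ be the least radius of a closed ball centered at $h$ that contains $h_S$ with probability at least $e^{-m}$. The function $\rho$ is $1$-Lipschitz. Hence $f(S)=\rho(h_S)$ is bounded and changes by at most $1$ when one example is replaced. Put $\lambda=\sqrt{m/n}$, and let $Q$ have density proportional to $e^{\lambda f}$ with respect to $P^n$.

Draw $S_0\sim Q$. For $i=1,\dots,n$, obtain $S_i$ from $S_{i-1}$ by resampling the $i$-th example from its conditional law under $Q$, given the other examples. Each $S_i$ has law $Q$, and each pair $(S_{i-1},S_i)$ is exchangeable.

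Let $\bar h_i$ be the conditional mean of the output under $Q$, given the $n-1$ examples that step $i$ leaves fixed. Then

$$h_{S_n}-h_{S_0}=\sum_{i=1}^n(h_{S_i}-\bar h_i)-\sum_{i=1}^n(h_{S_{i-1}}-\bar h_i).$$

All summands have norm at most $1$. The $i$-th term of the first sum has mean zero given $S_0,\dots,S_{i-1}$. By exchangeability and the Markov property, the $i$-th term of the second sum has mean zero given $S_i,\dots,S_n$. Proposition 1, used once in each direction of time, gives

$$\mathbb E\|h_{S_n}-h_{S_0}\|\le4D\sqrt n. \tag{4}$$

Now condition on $S_0=s$, and let $Q_s$ be the law of $S_n$. Each new example is drawn from $P$ tilted by $e^{\lambda\varphi}$, for a function $\varphi$ of oscillation at most $1$. The relative entropy of this tilt is $\int_0^\lambda u\operatorname{Var}_u(\varphi)\,du\le\lambda^2/8$, where $\operatorname{Var}_u$ is the variance under the tilt by $e^{u\varphi}$. By the chain rule, $\mathrm{KL}(Q_s\|P^n)\le m/8$.

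Let $r(s)=\mathbb E_{S\sim Q_s}\|h_S-h_s\|$. The event $\mathcal U=\{S:\|h_S-h_s\|\le2r(s)\}$ has $Q_s(\mathcal U)\ge1/2$. By data processing,

$$\log\frac1{P^n(\mathcal U)}\le\frac{\mathrm{KL}(Q_s\|P^n)+\log2}{Q_s(\mathcal U)}\le\frac m4+\log4\le m.$$

Therefore $f(s)\le2r(s)$, and (4) gives $\mathbb E_Qf\le8D\sqrt n$. It follows that

$$\log\mathbb E_{P^n}e^{\lambda f}=\lambda\mathbb E_Qf-\mathrm{KL}(Q\|P^n)\le8\lambda D\sqrt n.$$

By Markov's inequality, $\rho(h_S)\le r:=8D\sqrt n+t/\lambda$ with probability at least $1-e^{-t}$.

Finally, take a maximal subset $N$ of $\{\rho\le r\}$ whose points are more than $2r$ apart. The balls of radius $r$ around these points are disjoint, and each has probability at least $e^{-m}$. Thus $N$ has at most $e^m$ points. By maximality, every point of $\{\rho\le r\}$ is within $2r$ of $N$. ∎

## 3. Optimal Algorithmic Rademacher Complexity

We begin with the lower bound, which needs no smoothness.

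**Theorem 1.** In every space $\mathfrak B$, for all $n\ge1$ and $0<\delta\le1/2$,

$$K_n(\delta)\ge c\,(d_n+T_k).$$

Moreover, there are vectors $v_1,\dots,v_n$ in the unit ball and a distribution with labels in $\{-1,1\}$ with the following property. For the $1$-argument stable algorithm $h_S=\frac12\sum_jY_jv_j$, every class $G$ with $\mathbb P(h_S\in G)>0$ satisfies

$$\mathfrak R(G)\ge\frac{d_n}{22}-2\sqrt{\log\frac1{\mathbb P(h_S\in G)}}. \tag{5}$$

By (5), the complexity stays of order $d_n$ even for classes that contain the output with probability only $e^{-cd_n^2}$.

The proof is based on the matrix $A_{ij}=\langle v_j,X_i\rangle$. For the linear loss and uniformly random labels, the label-averaged generalization error of this algorithm is $\operatorname{tr}(A)/(2n)\le 1/2$. The complexity of its outputs is governed by the trace norm $\|A\|_{\rm tr}$, the sum of the singular values, which can be much larger. We need two classical results.

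**Proposition 2 (Lindenstrauss and Pełczyński, 1968; Kwapień, 1972; see Pisier, 1986, Chapter 2).** For a Banach space $E$, the number $d(E)$ is the least $\lambda$ such that

$$\sum_i\Big\|\sum_ja_{ij}v_j\Big\|^2\le\lambda^2\sum_j\|v_j\|^2$$

for all orthogonal matrices $(a_{ij})$ of any size and all $v_j\in E$. In particular, $d(\mathfrak B)=\sup_nd_n$.

**Proposition 3 (Talagrand, 1995).** If $\varepsilon$ is uniform on $\{-1,1\}^n$ and $\mathcal E\subset\{-1,1\}^n$ is nonempty, then the Euclidean distance from $\varepsilon$ to the convex hull of $\mathcal E$ satisfies

$$\mathbb E\exp\big(\operatorname{dist}(\varepsilon,\operatorname{conv}\mathcal E)^2/16\big)\le1/\mathbb P(\varepsilon\in\mathcal E).$$

The first auxiliary lemma converts trace norm into complexity. It uses the rounding device of Krivine (1979).

**Lemma 2.** Let $A$ be an $n\times n$ matrix, and let $\mathcal E\subset\{-1,1\}^n$ have uniform measure $\mu>0$. Then

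$$\mathbb E\max_{e\in\mathcal E}\sigma^\top Ae\ \ge\ 0.56\,\|A\|_{\rm tr}-4\|A\|_{\rm HS}\sqrt{\log(1/\mu)}.$$

*Proof.* Choose an orthogonal matrix $a$ with $\sum a_{ij}A_{ij}=\|A\|_{\rm tr}$. Put $\gamma=\log(1+\sqrt2)$ and $b_{ij}=\sin(\gamma a_{ij})$. The operator norm is submultiplicative under entrywise products, so the power series of the sine gives $\|b\|_{\rm op}\le\sinh\gamma=1$.

Hence there are jointly Gaussian standard vectors $g',g$ with $\mathbb Eg_i'g_j=b_{ij}$. Each of $\sigma=\operatorname{sign}g'$ and $\varepsilon=\operatorname{sign}g$ is uniform on the cube, and

$$\mathbb E\sigma_i\varepsilon_j=\frac2\pi\arcsin b_{ij}=\frac{2\gamma}\pi a_{ij}.$$

Thus $\mathbb E\sigma^\top A\varepsilon\ge0.56\|A\|_{\rm tr}$. On the other hand,

$$\sigma^\top A\varepsilon\le\max_{e\in\mathcal E}\sigma^\top Ae+|A^\top\sigma|\operatorname{dist}(\varepsilon,\operatorname{conv}\mathcal E).$$

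We have $\mathbb E|A^\top\sigma|^2=\|A\|_{\rm HS}^2$. By Proposition 3 and Jensen's inequality, the mean squared distance is at most $16\log(1/\mu)$. The Cauchy–Schwarz inequality finishes the proof. ∎

The second lemma shows that $n$ independent features already detect the distortion of an $n$-dimensional space. It is a sampling version of the "few vectors" theorem of Tomczak-Jaegermann (1979). We prove it by a change of density, as in Johnson and Schechtman (1994).

**Lemma 3.** Let $1\le\dim E\le n$ and $0<\lambda<d(E)$. There are $v_1,\dots,v_n$ in the unit ball of $E$ and a finitely supported law on the unit ball of $E^*$ such that independent draws $X_1,\dots,X_n$ satisfy

$$\mathbb E\big\|(\langle v_j,X_i\rangle)_{i,j\le n}\big\|_{\rm tr}\ge\lambda n/6.$$

*Proof.* By Proposition 2 and duality, there are finite families $w_j\in E$ and $x_i\in E^*$ with $\sum\|w_j\|^2=\sum\|x_i\|_*^2=1$ whose matrix of pairings has trace norm at least $\lambda$. Its rank $m$ is at most $n$. The singular value decomposition gives $\phi_j,\psi_i\in\mathbb R^m$ and a positive diagonal matrix $\Lambda$ with

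$$\langle w_j,x_i\rangle=\psi_i^\top\Lambda\phi_j,\qquad\sum_j\phi_j\phi_j^\top=\sum_i\psi_i\psi_i^\top=I,\qquad\operatorname{tr}\Lambda\ge\lambda.$$

Draw an index $J$ with probabilities $p_j=\frac12(\|w_j\|^2+|\phi_j|^2/m)$. Set $v=w_J/\sqrt{2p_J}$ and $\phi=\phi_J/\sqrt{p_J}$. Then

$$\|v\|\le1,\qquad\mathbb E\phi\phi^\top=I,\qquad|\phi|^2\le2m\le 2n.$$

Construct $(X,\psi)$ from the pairs $(x_i,\psi_i)$ in the same way, so that $\langle v,X\rangle=\frac12\psi^\top\Lambda\phi$.

Take $n$ copies of $(v,\phi)$ and $n$ copies of $(X,\psi)$, all independent. Let $\Sigma$ and $\Sigma'$ be the empirical means of $\phi\phi^\top$ and $\psi\psi^\top$. Then $\mathbb E\Sigma=I$ and

$$\mathbb E\Sigma^2=\Big(1-\frac1n\Big)I+\frac1n\mathbb E|\phi|^2\phi\phi^\top\preceq3I.$$

For $t\ge0$ we have $\sqrt{3t}\ge\frac32t-\frac16t^2$. Indeed, with $t=3u^2$ this reads $u(u-1)^2(u+2)\ge0$. Consequently $M=\mathbb E\Sigma^{1/2}\succeq I/\sqrt3$, and likewise $M'=\mathbb E\Sigma'^{1/2}\succeq I/\sqrt3$.

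By polar decomposition, the matrix $(\langle v_j,X_i\rangle)$ has the same nonzero singular values as $\frac n2\Sigma'^{1/2}\Lambda\Sigma^{1/2}$. By independence and Jensen's inequality, its expected trace norm is at least

$$\frac n2\|M'\Lambda M\|_{\rm tr}\ge\frac n6\operatorname{tr}\Lambda.$$

Fix a realization of $v_1,\dots,v_n$ for which the conditional expectation is at least this large. ∎

*Proof of Theorem 1.* We use three algorithms. In each case the labels are independent of the features.

*Step 1: the distortion term.* Apply Lemma 3 to a suitable subspace $E\subset\mathfrak B$ with $\lambda=0.99d_n$. Extend the features to $\mathfrak B$ by the Hahn–Banach theorem, and let the labels be uniform signs.

Given $G$, put $\mathcal E=\{e\in\{-1,1\}^n:\frac12\sum_je_jv_j\in G\}$. This set has measure $\mathbb P(h_S\in G)$. With $A_{ij}=\langle v_j,X_i\rangle$,

$$\mathfrak R(G)\ge\frac1{2n}\mathbb E\max_{e\in\mathcal E}\sigma^\top Ae.$$

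Apply Lemma 2 conditionally on the features. Since $\|A\|_{\rm HS}\le n$ and $0.56\cdot0.99/12>1/22$, we obtain (5).

*Step 2: a constant lower bound.* Fix a unit vector $w$ and a constant feature $x$ with $\langle w,x\rangle=\|x\|_*=1$. Let the labels be uniform on $[0,1]$, and put $h_S=(\sum_jY_j)w$.

The sum has density at most $C/\sqrt n$. Any class of probability at least $1/2$ therefore contains two multiples of $w$ at distance at least $c\sqrt n$. Its complexity is at least $c\,n^{-1/2}\,\mathbb E|\sum_i\sigma_i|\ge c$. Hence $K_n(\delta)\ge c$. Together with (5), this gives $K_n(\delta)\ge cd_n$.

*Step 3: the confidence term.* Since $T_k\le k$, Step 2 covers the case $k<16$. Otherwise set

$$m=\lfloor k/16\rfloor,\qquad M=6m,\qquad b=\lfloor n/M\rfloor\ge\frac{n}{2M}.$$

Choose $x_1,\dots,x_m$ in the unit ball of $\mathcal X$, and unit vectors $w_s$ indexed by $s\in\{-1,1\}^m$, such that

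$$2^{-m}\sum_s\Big\langle w_s,\sum_ls_lx_l\Big\rangle\ge T_m/2.$$

Let $X=x_I$ with $I$ uniform on $\{1,\dots,m\}$, and let the labels be uniform signs.

By the Gilbert–Varshamov bound and $e^{M/8}\ge2^m$, there are words $a^s\in\{-1,1\}^M$ at pairwise Hamming distance at least $M/4$. Form $M$ disjoint blocks of $b$ labels. Let $\mathcal E_s$ consist of the label vectors for which, for every $l\le M$, the sum of the $l$-th block times $a_l^s$ is at least $\sqrt b/2$. The Paley–Zygmund inequality gives

$$\mathbb P(\mathcal E_s)\ge(3/32)^M>e^{-15m}\ge e^{-(k-1)}>\delta.$$

Distinct sets $\mathcal E_s$ are at Hamming distance at least $2\rho$, where $\rho=M\sqrt b/16\ge c\sqrt{nm}$. With $Y=(Y_1,\dots,Y_n)$, define

$$h_S=\frac12\sum_s\big(\rho-\operatorname{dist}_{\rm Ham}(Y,\mathcal E_s)\big)_+\,w_s.$$

At most one summand is nonzero at any $Y$. Replacing an example therefore changes at most two coefficients, each by at most $1/2$, and the algorithm is $1$-argument stable. It outputs each vector $\rho w_s/2$ with probability greater than $\delta$. Every admissible class $G$ must contain all these vectors.

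Let $W_l=\sum_{i:I_i=l}\sigma_i$. We have $\mathbb EW_l^2=n/m$ and $\mathbb EW_l^4\le4(n/m)^2$, so $\mathbb E|W_l|\ge\frac12\sqrt{n/m}$ by Hölder's inequality. The vector $(W_l)$ has the law of $(s_l|W_l|)$, where $s$ is an independent uniform sign vector. Hence

$$\mathfrak R(G)\ge\frac\rho{2n}\mathbb E\max_s\Big\langle w_s,\sum_lW_lx_l\Big\rangle\ge\frac\rho{2n}\,\mathbb E|W_1|\,\frac{T_m}2\ge cT_m.$$

Since $k\le32m$, the triangle inequality gives $T_k\le32T_m$. ∎

The theorem characterizes the spaces in which complexity is of the order of stability.

**Corollary 1.** For every $\mathfrak B$,

$$c\,d(\mathfrak B)\le\sup_nK_n(1/2)\le C\,d(\mathfrak B).$$

In particular, $K_n(1/2)$ is bounded if and only if $\mathfrak B$ is isomorphic to a Hilbert space. If $\dim\mathfrak B\le n$, the same two bounds hold for $K_n(1/2)$ itself.

*Proof.* The lower bounds follow from Theorem 1 and Proposition 2. For the upper bound, take an inner-product norm with $|h|\le\|h\|\le\lambda|h|$. In this norm the algorithm is still $1$-argument stable, and the features have norm at most $\lambda$. By Proposition 1, a Euclidean ball of radius $C\sqrt n$ contains $h_S$ with probability at least $1/2$. Its complexity is at most $C\lambda$. ∎

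The next theorem shows that Theorem 1 is sharp in each space to which (1) applies.

**Theorem 2.** If $\mathfrak B$ is $(2,D)$-smooth, then for all $n\ge1$ and $0<\delta\le1/2$,

$$K_n(\delta)\le CD\,\frac{T_n}{\sqrt n}+CD^5\,T_k. \tag{6}$$

Consequently,

$$c\,(d_n+T_k)\le K_n(\delta)\le CD^5(d_n+T_k).$$

If $\mathcal X$ has type $p$ with constant $C_p$, so that $T_m\le C_pm^{1/p}$, then

$$K_n(\delta)\le CD^5C_p\big(n^{1/p-1/2}+k^{1/p}\big).$$

The proof chains the finite sets given by Lemma 1. We first record some relations between the geometric parameters. They are known from the work of Kwapień (1972), Maurey and Pisier (1976) and Tomczak-Jaegermann (1979), and we include short proofs.

**Lemma 4.** For all $m\ge1$:

(a) $T_m\le\sqrt m\,\tau_m\le CT_m$.

(b) $\theta_m\le d_m$, $\ \tau_m\le6d_m$, and $d_m\le6\theta_m\tau_m$.

(c) If $\mathfrak B$ is $(2,D)$-smooth, then $\theta_m\le D$ and $\tau_{2m}^2\le2(1+D^{-2})^{-1}\tau_m^2$.

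*Proof.* (a) The first inequality is immediate. For the second, take at most $m$ nonzero vectors with $\sum\|x_i\|_*^2=m$. Replace $x_i$ by $n_i=\lceil\|x_i\|_*^2\rceil$ copies of $x_i/\sqrt{n_i}$. This gives at most $2m$ vectors in the unit ball. A sum of $n_i$ signs has mean absolute value at least $c\sqrt{n_i}$. Jensen's inequality and the contraction principle therefore give $c\,\mathbb E\|\sum\sigma_ix_i\|_*\le T_{2m}\le2T_m$. Kahane's inequality passes from the first moment to the second.

(b) The first inequality follows by comparison with a Euclidean norm on the span of the vectors. Next, let $A=(\langle v_j,x_i\rangle)_{i,j\le m}$ be formed from vectors in the two unit balls, and let $a$ be orthogonal with $\sum a_{ij}A_{ij}=\|A\|_{\rm tr}$. Then

$$\|A\|_{\rm tr}=\mathbb E\Big\langle\sum_jg_jv_j,\sum_i(ag)_ix_i\Big\rangle\le m\,\theta_m\tau_m,$$

by Cauchy–Schwarz and conditioning, in each factor, on the absolute values of the Gaussians. Lemma 3 now gives $d_m\le6\theta_m\tau_m$.

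A Euclidean norm on the span of the $v_j$ expresses $A$ as a product of two matrices with Hilbert–Schmidt norms at most $d_m\sqrt m$ and $\sqrt m$. Hence also $\|A\|_{\rm tr}\le md_m$. Apply Lemma 3 to a subspace $E\subset\mathcal X$ of dimension at most $m$. Every functional on $E$ is given by a vector of $\mathfrak B$ of arbitrarily close norm, so $d(E)\le6d_m$. This gives $\tau_m\le6d_m$.

(c) The first claim follows from (3). For $x,y\in\mathcal X$, smoothness gives

$$\langle h,x+y\rangle+\langle h',x-y\rangle\le\big(2\|h\|^2+2D^2\|h'\|^2\big)^{1/2}\big(\|x\|_*^2+\|y\|_*^2\big)^{1/2}.$$

Optimizing over $h,h'$ yields

$$\|x+y\|_*^2+D^{-2}\|x-y\|_*^2\le2\|x\|_*^2+2\|y\|_*^2.$$

Let $x$ and $y$ be the two halves of a randomly signed sum of $2m$ vectors. Then $x+y$ and $x-y$ have the same law, and taking expectations proves the claim. ∎

A class of $e^m$ unit vectors always has complexity $O(\sqrt{m/n})$. The following lemma replaces $\sqrt m$ by a multiple of $d_m$.

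**Lemma 5.** Let $\mathfrak B$ be $(2,D)$-smooth and let $m\ge1$ be an integer. If $F$ is a nonempty set of at most $e^m$ points in the unit ball, then $\mathfrak R(F)\le4Dd_m/\sqrt n$.

*Proof.* Condition on the features and define $u:\mathfrak B\to\mathbb R^n$ by $uh=n^{-1/2}(\langle h,X_i\rangle)_{i\le n}$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so it suffices to prove

$$\mathbb E\max_{h\in F}\langle uh,g\rangle\le(D+\sqrt2)\,d_m. \tag{7}$$

Consider any $v_1,\dots,v_m\in\mathfrak B$ and orthonormal $e_1,\dots,e_m\in\mathbb R^n$. Give the span of the $v_l$ a Euclidean norm with $|v|\le\|v\|\le d_m|v|$. On this span, $u$ has Hilbert–Schmidt norm at most $d_m$. Therefore

$$\sum_l\langle uv_l,e_l\rangle\le d_m\Big(\sum_l|v_l|^2\Big)^{1/2}\le d_m\min\Big\{\sum_l\|v_l\|^2,\ \mathbb E\Big\|\sum_lg_lv_l\Big\|^2\Big\}^{1/2}. \tag{8}$$

The same holds for fewer than $m$ vectors.

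Select $h_1,\dots,h_m\in F$ greedily, with $uh_l$ as far as possible from the span of its predecessors. Stop early if this span contains $uF$. Let $e_l$ be the Gram–Schmidt vectors, let $\Pi$ be the projection onto their span, and put $\eta=\max_{h\in F}|(I-\Pi)uh|$.

If we stop early, then $\eta=0$. Otherwise $\langle uh_l,e_l\rangle\ge\eta$ for all $l$, and (8) gives $\eta\le d_m/\sqrt m$. In both cases,

$$\mathbb E\max_{h\in F}\langle(I-\Pi)uh,g\rangle\le\eta\sqrt{2m}\le\sqrt2\,d_m.$$

For the projected part, let $\hat h\in F$ maximize $\sum_lg_l\langle uh,e_l\rangle$, and put $v_l=\mathbb Eg_l\hat h$. The expected maximum equals $\sum_l\langle uv_l,e_l\rangle$. We bound it by the classical argument that type 2 implies $K$-convexity.

Let $p_h=\mathbb P(\hat h=h)$, and omit those $h$ with $p_h=0$. Then

$$v_l=\sum_hb_{lh}\sqrt{p_h}\,h,\qquad b_{lh}=\mathbb E\big[g_l\,p_h^{-1/2}\mathbf 1\{\hat h=h\}\big].$$

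The matrix $b$ consists of the inner products between two orthonormal systems, so $\|b\|_{\rm op}\le1$. Hence $b^\top g$ has covariance at most $I$, and adding an independent centered Gaussian vector makes it standard. By Jensen's inequality and (3),

$$\mathbb E\Big\|\sum_lg_lv_l\Big\|^2\le\mathbb E\Big\|\sum_hg_h\sqrt{p_h}\,h\Big\|^2\le D^2.$$

By (8), the projected part contributes at most $Dd_m$. This proves (7). ∎

*Proof of Theorem 2.* If $k=n$, then (6) follows from (2). We may therefore assume $k=\lceil\log(1/\delta)\rceil$. Let $J$ be the least positive integer with $2^J\ge k$, and put $t_j=k+j+1$ for $0\le j\le J$. Then

$$t_j\le3k,\qquad 2^J\le2k,\qquad\sum_{j=0}^Je^{-t_j}\le\delta.$$

Let $N_0=\{\mathbb Eh_S\}$. For $1\le j\le J$, take $N_j$ from Lemma 1 with $m=2^jk$ and $t=t_j$. Proposition 1 for $j=0$, and Lemma 1 for $j\ge1$, give

$$\mathbb P\big(\operatorname{dist}(h_S,N_j)>r_j\big)\le e^{-t_j},\qquad r_j=CD\sqrt{nk2^{-j}}.$$

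Define

$$F_j=\{a-b:\ a\in N_j,\ b\in N_{j-1},\ \|a-b\|\le r_j+r_{j-1}\}$$

and

$$G=\mathbb Eh_S+F_1+\dots+F_J+\{h:\|h\|\le r_J\}.$$

With probability at least $1-\delta$, the output is within $r_j$ of $N_j$ for every $j$. On this event, telescoping along the nearest points shows that $h_S\in G$.

Since $r_J\le CD\sqrt n$, the last ball has complexity at most $CDT_n/\sqrt n$. The set $F_j$ has at most $\exp(2^{j+1}k)$ points. Lemmas 5 and 4 give

$$\mathfrak R(F_j)\le CD^2\sqrt{k2^{-j}}\;d_{2^{j+1}k}\le CD^3\sqrt{k2^{-j}}\;\tau_{2^{j+1}k}\le CD^3(1+D^{-2})^{-j/2}\,T_k.$$

Complexity is additive over Minkowski sums, and $\sum_{j\ge1}(1+D^{-2})^{-j/2}\le3D^2$. This proves (6). The two-sided bound follows from Theorem 1 and $T_n/\sqrt n\le\tau_n\le6d_n$. ∎

## 4. Applications

We now evaluate the optimal constant in some standard spaces, including ones that are not $(2,D)$-smooth. We then compare it with the generalization error.

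### 4.1. Sequence Spaces and Mixed Norms

In the next theorem, $\asymp$ denotes equality up to factors that depend only on the exponents $r,q,s$.

**Theorem 3.**

(a) If $\mathfrak B=\ell_r$ with $1<r<\infty$, then

$$K_n(\delta)\asymp n^{|1/2-1/r|}+k^{\max\{1/2,\,1-1/r\}}.$$

(b) If $\mathfrak B=\ell_q(\ell_s)$ with $1<s\le2\le q<\infty$, then $K_n(1/2)\asymp n^{1/s-1/q}$.

(c) In every space, $c\,d_n\le K_n(1/2)\le C\,d_n^2$. If $\mathfrak B$ contains $2$-isomorphic copies of every $\ell_1^N$, then $cn\le K_n(1/2)\le n$.

Part (b) shows that the losses due to the hypothesis space and to the feature space can multiply. In $\ell_1$ we have $d_n=\sqrt n$, so part (c) shows that the square is attained and that Theorem 2 needs some geometric assumption. In that space, the best class is in the worst case no better than the trivial ball in (2), up to a constant.

For the upper bounds we use the following form of the main inequality of Ivanisvili, van Handel and Volberg.

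**Proposition 4 (Ivanisvili et al., 2020).** Let $f:\{-1,1\}^n\to\mathfrak B$, and let $\partial_jf(\varepsilon)$ be half the difference between $f(\varepsilon)$ and its value with the $j$-th sign reversed. For uniform $\varepsilon$,

$$\mathbb E\|f(\varepsilon)-\mathbb Ef\|\le\frac\pi2\sup_\zeta\mathbb E\Big\|\sum_j\zeta_j\,\partial_jf(\varepsilon)\Big\|.$$

The supremum is over i.i.d. variables $\zeta_j$ with mean zero and variance one, independent of $\varepsilon$.

*Proof of Theorem 3.* Take two independent samples. Let $f(\varepsilon)$ be the output when $\varepsilon_j$ decides which sample supplies the $j$-th example, so that $\|\partial_jf\|\le1/2$. Proposition 4 and symmetrization of the $\zeta_j$ give

$$\mathbb E\|h_S-\mathbb Eh_S\|\le\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|\le\pi\theta_n\sqrt n.$$

Apply the bounded differences inequality to $\|h_S-\mathbb Eh_S\|$ and take $G$ to be a ball. In every space, this yields

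$$K_n(\delta)\le\tau_n\Big(\pi\theta_n+\sqrt{\tfrac12\log(1/\delta)}\Big). \tag{9}$$

The first claim of (c) follows from (9), Lemma 4 and Theorem 1.

For (a), recall that $d(\ell_r^n)=n^{|1/2-1/r|}$. In $\ell_r$ we also have $\theta_m\asymp m^{(1/r-1/2)_+}$ and $\tau_m\asymp m^{(1/2-1/r)_+}$. The lower bound follows from Theorem 1 and Lemma 4(a). For $r\ge2$ the space is $(2,\sqrt{r-1})$-smooth, and (6) gives the upper bound. For $r<2$ use (9), or (2) if $k=n$.

For (b), the space has type $s$ and its dual has type $q/(q-1)$. Thus $\theta_n\tau_n=O(n^{1/s-1/q})$, and (9) gives the upper bound.

For the lower bound, consider $n\times n$ matrices, normed by the $\ell_q$ norm of the $\ell_s$ norms of their rows. Let each label be uniform on $2^n$ values, which we read as sign vectors. Let $\xi$ be the matrix whose $j$-th column is $Y_j$. The algorithm $h_S=\frac12n^{-1/q}\xi$ is $1$-argument stable.

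Independently, let the feature have a single nonzero row, with uniform index $I$. This row equals $n^{1/s-1}\zeta$ for a uniform sign vector $\zeta$. The feature has dual norm one, and

$$\langle h_S,X\rangle=\gamma\sum_j\xi_{Ij}\zeta_j,\qquad\gamma=\tfrac12n^{1/s-1/q-1}. \tag{10}$$

A class $G$ of probability at least $1/2$ contains the outputs for a set $\mathcal E$ of at least half of all sign matrices. Put $W_{ij}=\sum_{t:I_t=i}\sigma_t\zeta_{tj}$. Given the row indices, these variables are independent and symmetric. They have a common mean absolute value, which is at least $(1-1/n)^{n-1}\ge1/e$. By Jensen's inequality,

$$\mathfrak R(G)\ge\frac\gamma n\,\mathbb E\max_{\xi\in\mathcal E}\sum_{i,j}\xi_{ij}W_{ij}\ge\frac\gamma{en}\,\mathbb E\max_{\xi\in\mathcal E}\sum_{i,j}\xi_{ij}\sigma_{ij}.$$

By Lemma 2 with the identity matrix of size $n^2$, the last expectation is at least $n^2/4$ when $n\ge11$. Hence $K_n(1/2)\ge c\gamma n$. Theorem 1 covers smaller $n$. This proves (b).

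For the last claim of (c), choose vectors $v_{j,y}$, indexed by $j\le n$ and $y\in\{-1,1\}^n$, such that

$$\tfrac12\sum|a_{j,y}|\le\Big\|\sum a_{j,y}v_{j,y}\Big\|\le\sum|a_{j,y}|$$

for all coefficients. Put $h_S=\frac12\sum_jv_{j,Y_j}$. By the Hahn–Banach theorem, for each pair $(i,\zeta)$ there is a feature of norm at most one that takes the value $y_i\zeta_j/2$ on $v_{j,y}$. The pairing in (10) then holds with $\gamma=1/4$, and the same calculation gives $K_n(1/2)\ge cn$. The upper bound is (2). ∎

### 4.2. Bounded Losses

The lower bound persists after composition with a bounded Lipschitz loss. Let

$$\ell(h,(x,y))=\tfrac12\big(1-y\,[\langle h,x\rangle]\big),\qquad y\in\{-1,1\},$$

where $[\,\cdot\,]$ denotes truncation to $[-1,1]$. Write $R$ and $R_S$ for the risk and the empirical risk, and $\mathfrak R(\ell\circ G)$ for the Rademacher complexity of the loss class.

**Theorem 4.** Let $\alpha=\sqrt{2/(n\log(8n))}$. In every space $\mathfrak B$ there are a distribution with $\|X\|_*\le1$ and an $\alpha$-argument stable algorithm such that

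$$\mathbb E\big(R(h_S)-R_S(h_S)\big)^2\le C/n,$$

while every class with $\mathbb P(h_S\in G)\ge1/2$ satisfies

$$\mathfrak R(\ell\circ G)\ge\frac\alpha2\Big(\frac{d_n}{22}-3\Big).$$

In $\ell_r$ with $r\ne2$, the complexity of every such class thus exceeds the root mean square generalization error by a factor of order at least $n^{|1/2-1/r|}/\sqrt{\log n}$, for large $n$.

*Proof.* Multiply the algorithm in (5) by $\alpha$. It is then $(\alpha/2)$-uniformly stable for $\ell$. Feldman and Vondrák (2018) proved that a $\beta$-uniformly stable algorithm with loss in $[0,1]$ has mean squared generalization error at most $C(\beta^2+1/n)$. This gives the first claim.

For the second, absorb the labels into the Rademacher signs to obtain

$$\mathfrak R(\ell\circ G)=\frac1{2n}\mathbb E\sup_{h\in G}\sum_i\sigma_i[\langle h,X_i\rangle].$$

Condition on the features. Let $A_{ij}=\langle v_j,X_i\rangle$ and $\mathcal E=\{e:\frac\alpha2\sum_je_jv_j\in G\}$. By Hoeffding's inequality, the fraction of sign vectors with $\frac\alpha2|(Ae)_i|>1$ for some $i$ is at most $2n\exp(-2/(\alpha^2n))=1/4$.

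Removing these vectors from $\mathcal E$ leaves a set of measure at least $1/4$ on which no truncation occurs. Apply Lemma 2 to this set and average over the features, as in Step 1 of the proof of Theorem 1. The claim follows because $2\sqrt{\log4}<3$. ∎

## 5. Conclusion

In a smooth Banach space, the optimal complexity of an algorithmic hypothesis class is of order $B\alpha(d_n+T_k)$. The growth with the sample size in the bound of Liu et al. (2017) cannot be removed by any choice of class, but the cost of confidence is additive. Among all separable Banach spaces, only those isomorphic to a Hilbert space admit a bound of the order of the stability parameter.

Two questions remain. First, in a general space $K_n(1/2)$ lies between $d_n$ and $d_n^2$, and both extremes occur. We do not know its exact order in every space, or whether algorithms of the form $\sum_jv_j(Z_j)$ are always extremal. Second, the factor $D^5$ in Theorem 2 is unlikely to be optimal. It is possible that $K_n(\delta)\le C\big(K_n(1/2)+T_k\big)$ holds in every Banach space.
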